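# Estimating the Unseen from $k/\log^3 k$ Quantum Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the entropy, the support size or the sorted probabilities of a distribution on $k$ symbols takes $\Theta(k/\log k)$ classical samples. We show that $\Theta(k/\log^3 k)$ quantum examples are necessary and sufficient for each task, and we find the optimal dependence on the accuracy for the first two. The same method gives a polynomial saving for Rényi entropies of half-integer order, and a nearly tight lower bound for estimating entropy from a unitary that prepares the examples.

## 1 Introduction

Many quantities that are estimated from data do not depend on the names of the symbols that are observed. Such symmetric properties are used to measure the diversity of a population [14], to analyse neural recordings [20], and to learn the structure of graphical models [11]. The alphabet is often so large that most symbols never appear in the sample.

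Two lines of earlier work are relevant: estimating symmetric properties from classical samples, and learning from quantum data. In the first, Valiant and Valiant [23] showed that $\Theta(k/\log k)$ samples are necessary and sufficient to estimate the entropy, the support size or the sorted probabilities of a distribution on $k$ symbols. Jiao et al. [18] and Wu and Yang [25] found the rate $k/(\varepsilon\log k)+\log^2k/\varepsilon^2$ for estimating entropy to within $\varepsilon$. Wu and Yang [26] found the rate $k\log^2(1/\varepsilon)/\log k$ for support size. Acharya et al. [2] showed that Rényi entropies of non-integer order $\alpha>1$ need $k^{1-o(1)}$ samples.

In the second line of work, the learner receives copies of a superposition of the symbols, called quantum examples. Arunachalam and de Wolf [5] proved that they save only a constant factor in PAC and agnostic learning. Arunachalam et al. [4] showed that they can save more when learning a set from its uniform superposition, and Aaronson et al. [1] studied estimating the size of such a set. Gilyén and Li [13] listed quantum examples among the possible models for distribution testing, but analysed oracle models instead.

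To our knowledge, the number of quantum examples needed for the three problems of [23] was not known even up to polynomial factors. The best upper bounds were the classical ones. Uniform distributions on sets cannot give a lower bound above $\sqrt k$ at constant accuracy, because of collision counting. Nor do the classical lower bounds transfer: constantly many quantum examples distinguish the uniform distribution from one that is uniform on an unknown half of the alphabet (see Belovs [6]), whereas $\Omega(\sqrt k)$ classical samples are needed.

In this paper, we show that the answer for all three problems is $\Theta(k/\log^3k)$. More precisely, the optimal rates for entropy and support size are
$$
\frac{k}{\varepsilon\log^3k}+\frac{\log^2k}{\varepsilon^2}
\qquad\text{and}\qquad
\frac{k\log^4(1/\varepsilon)}{\log^3k}.
$$
We also show that the Rényi entropy of order $r+\frac12$, for a positive integer $r$, takes $\Theta(k^{r/(r+1)})$ examples. Finally, we show that estimating entropy takes $\tilde\Omega(\sqrt k)$ queries even to a unitary that prepares the example.

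We follow the classical strategy of polynomial approximation for upper bounds and moment matching for lower bounds [18, 25, 26]. The new step is to identify the moments that quantum examples reveal. They are moments of the square roots of the probabilities, and the odd ones account for the saving.

## 2 Quantum Examples

Quantum examples were introduced by Bshouty and Jackson [8], who used them to learn DNF formulas under the uniform distribution. Aharonov and Ta-Shma [3] later studied the same encoding for general distributions.

We write $[d]=\{1,\dots,d\}$ and denote the standard basis of $\mathbb C^d$ by $e_1,\dots,e_d$. For $d\ge k$, let $\Delta_k$ be the set of distributions on $[d]$ with at most $k$ non-zero entries. None of our bounds depends on $d$.

**Definition 1.** A **quantum example** of $p\in\Delta_k$ is a copy of the state
$$
\psi_p=\sum_{i\in[d]}\sqrt{p_i}\,e_i .
$$
The **sample complexity** of a task is the least $N$ for which some measurement of $\psi_p^{\otimes N}$ solves the task with probability at least $2/3$, for every permitted $p$.

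Measuring $\psi_p$ in the standard basis gives a classical sample from $p$. We study the following tasks.

**Definition 2.** Let $\varepsilon>0$.

1. **Entropy estimation** asks for $H(p)=\sum_ip_i\log(1/p_i)$ to within $\varepsilon$.
2. **Support size estimation** asks for the number of non-zero $p_i$ to within $\varepsilon k$, given that each of them is at least $1/k$.
3. **Learning the sorted distribution** asks for $\hat p\in\Delta_k$ that is within $\ell_1$ distance $\varepsilon$ of $p$ once both vectors are sorted.

Logarithms are natural, and $k$ is assumed to be sufficiently large. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ may depend on $\varepsilon$. We assume that $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. We write $T_M$ for the Chebyshev polynomial of degree $M$, and $\|\cdot\|_1$ for the trace norm. The probabilities with which a test accepts two states $\rho$ and $\rho'$ differ by at most $\frac12\|\rho-\rho'\|_1$.

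## 3 Characterisation of the Sample Complexity

We first construct estimators from a family of moments of $\psi_p$. We then show that these moments also limit what any measurement can learn.

### 3.1 The Amplitude Moments

**Definition 3.** Fix a real number $n>0$, and put $\lambda_i=np_i$ and $\theta_i=\sqrt{\lambda_i}$. For $j\ge2$, the $j$th **amplitude moment** of $p$ is
$$
m_j=\sum_ie^{-\lambda_i}\theta_i^{\,j}.
$$

To estimate these moments, we use the covariant measurement of Hayashi [17], in the form that is known in quantum optics as heterodyne detection.

**Proposition 4.** *From $\mathrm{Poi}(n)$ quantum examples, we can obtain a vector $z\in\mathbb C^d$ that is distributed as $e^{\mathrm i\varphi}\theta+g$. Here $\varphi$ is uniform on $[0,2\pi)$, and $g$ is independent of $\varphi$ with density $\pi^{-d}e^{-|g|^2}$.*

*Proof.* By Wick's formula, the positive operators $\pi^{-d}e^{-|z|^2}(zz^*)^{\otimes N}/N!$ integrate over $z\in\mathbb C^d$ to the projection onto the symmetric tensors. Hence they define a measurement on $N$ examples. If $N\sim\mathrm{Poi}(n)$, then its outcome has density
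$$
\pi^{-d}e^{-|z|^2-n}\sum_{N\ge0}\frac{|z^*\theta|^{2N}}{N!^2}
=\frac1{2\pi}\int_0^{2\pi}\pi^{-d}e^{-|z-e^{\mathrm i\varphi}\theta|^2}\,d\varphi .
$$
The equality follows by expanding $\exp(e^{\mathrm i\varphi}z^*\theta)$ and its complex conjugate as power series. ∎

> **Procedure 1: How to Estimate the Amplitude Moments.**
>
> 1. Measure $\mathrm{Poi}(n)$ examples in the standard basis. Let $N_i$ be the number of occurrences of the symbol $i$.
> 2. Obtain $z$ from another $\mathrm{Poi}(n)$ examples, as in Proposition 4.
> 3. For each $j\ge2$, return $\hat m_j=\big|\sum_{i:\,N_i=1}z_i^{\,j-2}\big|$.

The counts $N_i\sim\mathrm{Poi}(\lambda_i)$ are independent of each other and of $z$. In all of our applications $n\to\infty$, so the procedure uses at most $4n$ examples with probability $1-o(1)$.

**Example 5.** The statistic $\hat m_2$ counts the symbols that are seen exactly once, as in the Good–Turing estimator [14]. The statistic $\hat m_3$ adds up the measured amplitudes of these symbols. Since every $\theta_i$ is non-negative, taking the absolute value removes the unknown phase $\varphi$.

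From now on, we fix
$$
D=\left\lfloor\frac{\log k}{10}\right\rfloor,\qquad A=2\sqrt D,\qquad \delta=\frac A{D^2}.
$$
Note that $\delta^2=4/D^3=\Theta(1/\log^3k)$.

**Definition 6.** A real polynomial $Q(x)=\sum_{j=2}^Dq_jx^j$ is **$K$-admissible** if $|Q|\le K$ on $[0,A]$. For such a polynomial, we write
$$
m(Q)=\sum_jq_jm_j=\sum_ie^{-\lambda_i}Q(\theta_i),\qquad \hat m(Q)=\sum_jq_j\hat m_j .
$$

**Proposition 7.**

1. *Every $K$-admissible $Q$ satisfies $e^{-x^2}|Q(x)|\le Ke^{-2D}$ for $x\ge A$.*
2. *With probability $1-o(1)$, we have $|\hat m(Q)-m(Q)|\le Kk^{3/4}$ simultaneously for all $K$ and all $K$-admissible $Q$.*

*Proof.* Bernstein's bound on the growth of a polynomial outside an interval [12] gives
$$
|Q(w)|\le K\left(\frac{2(|w|+|w-A|)}A\right)^D\qquad\text{for all }w\in\mathbb C. \tag{1}
$$
For real $x\ge A$, this is at most $K(4x/A)^D\le Ke^{2Dx^2/A^2}=Ke^{x^2/2}$. Part 1 follows, because $A^2/2=2D$.

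For part 2, put $r=j-2$ and condition on $\varphi$. The variables $\mathbf 1[N_i=1]z_i^r$ are then independent. Since $\mathbb E\,g_i^l\bar g_i^{\,l'}$ equals $l!$ if $l=l'$ and is zero otherwise, we have $\mathbb Ez_i^r=e^{\mathrm ir\varphi}\theta_i^r$ and
$$
\mathbb E|z_i|^{2r}=\sum_{l=0}^r\binom rl^2l!\,\lambda_i^{r-l}\le(\lambda_i+r)^r\le(2r)^re^{\lambda_i/2},
$$
where $0^0=1$. Hence the sum in step 3 of Procedure 1 has mean $e^{\mathrm ir\varphi}m_j$, and its variance is at most
$$
(2r)^r\sum_i\lambda_ie^{-\lambda_i/2}\le(2r)^rk .
$$
As $m_j\ge0$, it follows that $\mathbb E|\hat m_j-m_j|\le A^j\sqrt k$ for $2\le j\le D$.

Cauchy's estimate on the circle $|w|=A$, together with (1), gives $|q_j|\le6^DKA^{-j}$. Consequently,
$$
|\hat m(Q)-m(Q)|\le K\cdot6^D\sum_{j=2}^DA^{-j}|\hat m_j-m_j| .
$$
The factor that multiplies $K$ does not depend on $Q$, and its mean is at most $D6^D\sqrt k=o(k^{3/4})$. Markov's inequality completes the proof. ∎

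### 3.2 Estimators from Admissible Polynomials

Each of our estimators is a classical statistic plus a correction $\hat m(Q)$.

**Proposition 8.** *Entropy estimation has sample complexity $O\big(k/(\varepsilon\log^3k)+\log^2k/\varepsilon^2\big)$.*

*Proof.* Let $\Psi$ be the digamma function. We start from an estimator of Grassberger [15], namely
$$
Y=\frac1n\sum_if(N_i),\qquad f(N)=N(\log n-\Psi(N)),\quad f(0)=0 .
$$
Let $N\sim\mathrm{Poi}(\lambda)$. From $\Psi(N+1)=\Psi(1)+\int_0^1(1-(1-s)^N)\,ds/s$, we get
$$
\mathbb E\Psi(N+1)=\Psi(1)+\int_0^1\frac{1-e^{-\lambda s}}s\,ds=\log\lambda+e^{-\lambda}\int_0^\infty\frac{e^{-t}}{t+\lambda}\,dt,
$$
where the second equality is the standard formula for the exponential integral. Since $\mathbb Ef(N)=\lambda(\log n-\mathbb E\Psi(N+1))$, we obtain
$$
H(p)=\mathbb EY+\frac1n\sum_ie^{-\lambda_i}h(\theta_i),\qquad h(x)=x^2\int_0^\infty\frac{e^{-t}}{t+x^2}\,dt, \tag{2}
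$$
with $h(0)=0$. Note that $0\le h\le1$.

We first bound the variance of $Y$. The Poisson Poincaré inequality states that $\operatorname{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2$. Here the increment is $\log(n/(N+1))+O(1)$. For $0<\lambda\le n$, the inequality $\log^2y\le y$ for $y\ge1$ gives
$$
\log^2\frac n{N+1}\le2\log^2\frac n\lambda+\frac{2\lambda}{N+1}+\frac{N+1}n .
$$
The last two terms have bounded means. Hence
$$
\operatorname{Var}Y\le\frac Cn\sum_ip_i(1+\log^2p_i)\le\frac{C\log^2k}n . \tag{3}
$$

Next, we approximate $h$. Put $r_j=A\sin^2(\pi j/D)$, and define
$$
B(x)=\frac{A\,(1-T_D(1-2x/A))}{2D^2x}=\prod_{j=1}^{D-1}\left(1-\frac x{r_j}\right).
$$
The first expression shows that $0\le B(x)\le\delta/x$ on $(0,A]$. As $r_1=r_{D-1}\le\pi^2\delta$, the second shows that $|B(\mathrm iu)|\ge1+u^2/(\pi^2\delta)^2$ for real $u$.

Substituting $t=u^2$ in (2) gives $h(x)=2x^2\int_0^\infty e^{-u^2}\operatorname{Im}\frac1{x-\mathrm iu}\,du$. We therefore set
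$$
Q(x)=2x^2\int_0^\infty e^{-u^2}\operatorname{Im}\frac{1-B(x)/B(\mathrm iu)}{x-\mathrm iu}\,du .
$$
The fraction is a polynomial in $x$ of degree $D-2$, so $Q$ has degree at most $D$ and is divisible by $x^2$. For $x\in(0,A]$, we have
$$
|Q(x)-h(x)|\le2xB(x)\int_0^\infty\frac{du}{|B(\mathrm iu)|}\le\pi^3\delta^2 .
$$
In particular, $Q$ is $2$-admissible. By part 1 of Proposition 7, we get $e^{-x^2}|Q(x)-h(x)|\le C\delta^2$ for every $x\ge0$.

Our estimator is $\hat H=Y+\hat m(Q)/n$. Symbols outside the support contribute no error, because $Q(0)=h(0)=0$. By (2), (3) and part 2 of Proposition 7, with probability at least $0.9$,
$$
|\hat H-H(p)|\le C\left(\frac{\log k}{\sqrt n}+\frac{k\delta^2+k^{3/4}}n\right).
$$
Since $k^{3/4}=o(k\delta^2)$, the result follows. ∎

For support size, we apply the Chebyshev construction of Wu and Yang [26] to the amplitudes.

**Proposition 9.** *If $\varepsilon\ge k^{-1/50}$, then support size estimation has sample complexity $O\big(k\log^4(1/\varepsilon)/\log^3k\big)$.*

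*Proof.* Put $M=\lfloor D/2\rfloor$, $b=A\log^2(1/\varepsilon)/M^2$ and $n=kb^2$. Then $n$ has the stated order, $b<A$, and every non-zero $\theta_i$ is at least $b$. Define
$$
R(x)=T_M\!\left(\frac{A+b-2x}{A-b}\right)\Big/\,T_M\!\left(\frac{A+b}{A-b}\right).
$$
We have $R(0)=1$ and $|R|\le1$ on $[0,A]$. On $[b,A]$, we have $|R|\le2e^{-2M\sqrt{b/A}}=2\varepsilon^2$. Hence $Q=(1-R)^2$ is $4$-admissible, and $|Q-1|\le6\varepsilon^2$ on $[b,A]$.

We return $\#\{i:N_i>0\}+\hat m(Q)$. The first term has variance at most $k$, and its mean falls short of the support size by $\sum_{i:p_i>0}e^{-\lambda_i}$. By Proposition 7, with probability at least $0.9$ the error is at most
$$
C\sqrt k+6\varepsilon^2k+5ke^{-2D}+4k^{3/4}\le\varepsilon k .\qquad∎
$$

For the sorted distribution, we use the duality between sorted distance and Lipschitz functions, as in Han et al. [16].

**Proposition 10.** *Learning the sorted distribution has sample complexity at most $C_\varepsilon k/\log^3k$.*

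*Proof.* Let $f$ range over the $1$-Lipschitz functions on $[0,\infty)$ with $f(0)=0$, and put $F_f(p)=\sum_if(np_i)$. The sorted $\ell_1$ distance between $p$ and $p'$ is
$$
\int_0^\infty\big|\#\{i:p_i>t\}-\#\{i:p'_i>t\}\big|\,dt=\frac1n\sup_f\,\big(F_f(p)-F_f(p')\big).
$$
It is enough to find estimates $\hat F_f$ such that $\sup_f|\hat F_f-F_f(p)|\le C\varepsilon n$ with probability at least $0.9$. We can then return a minimiser $\hat p\in\Delta_k$ of $\sup_f|\hat F_f-F_f(\hat p)|$, and rescale $\varepsilon$.

Put $\Lambda=\varepsilon^{-2}$. Let $\chi$ equal $1$ on $[0,\Lambda]$ and $0$ on $[2\Lambda,\infty)$, and be linear in between. Both $f_1=f\chi$ and $f_2=f(1-\chi)$ are $3$-Lipschitz.

The counts are enough for $f_2$. Simultaneously for all $f$, we have
$$
|f_2(N_i)-f_2(\lambda_i)|\le3\,|\max(N_i,\Lambda)-\max(\lambda_i,\Lambda)| .
$$
If $\lambda_i\ge\Lambda/2$, we bound the absolute value on the right by $|N_i-\lambda_i|$. Otherwise, we bound it by $2(N_i-\lambda_i)^2/\Lambda$. In both cases its mean is at most $2\varepsilon\lambda_i$. Hence these errors sum to at most $C\varepsilon n$ with probability at least $0.99$.

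For $f_1$, consider $G(x)=e^{x^2}f_1(x^2)/x^2$ on $(0,\infty)$. It vanishes for $x^2\ge2\Lambda$, and it satisfies $|G|\le C_\varepsilon$ and $|G'(x)|\le C_\varepsilon/x$ almost everywhere. Let $b>0$, and substitute $x=A\sin^2(w/2)$. Since $|dx/dw|\le\sqrt{Ax}$, the function $G(\max(x,b))$ is $C_\varepsilon\sqrt{A/b}$-Lipschitz in $w$.

Jackson's theorem [12] states that an even, $2\pi$-periodic, $1$-Lipschitz function is uniformly within $C/D$ of a cosine polynomial of degree at most $D-2$. Hence $G(\max(x,b))$ is within $C_\varepsilon\sqrt{\delta/b}$, on $[0,A]$, of a polynomial $P(x)$ of degree at most $D-2$. We choose $b=C_\varepsilon\delta$ so that this error is at most $\varepsilon$.

The polynomial $Q_f=x^2P$ is $C_\varepsilon D$-admissible. Treating the ranges $[0,b]$, $[b,A]$ and $[A,\infty)$ in turn, we get
$$
|e^{-x^2}Q_f(x)-f_1(x^2)|\le\varepsilon x^2+C_\varepsilon\delta^2\qquad\text{for all }x\ge0 .
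$$
By Proposition 7, with probability at least $0.9$, all of the estimates $\hat F_f=\sum_if_2(N_i)+\hat m(Q_f)$ have error at most $C\varepsilon n+C_\varepsilon(k\delta^2+Dk^{3/4})$. It remains to take $n=C_\varepsilon k\delta^2$ with a sufficiently large constant. ∎

### 3.3 Random Amplitudes and the Orbit Basis

We now turn to lower bounds. For any $\theta\in[0,\infty)^\ell$, define the unit vector
$$
\Gamma(\theta)=e^{-|\theta|^2/2}\bigoplus_{N\ge0}\frac{\theta^{\otimes N}}{\sqrt{N!}}\ \in\ \bigoplus_{N\ge0}(\mathbb C^\ell)^{\otimes N}.
$$
Measuring $N$ turns $\Gamma(\theta)$ into $\mathrm{Poi}(|\theta|^2)$ quantum examples of the distribution $p^\theta=(\theta_i^2/|\theta|^2)_i$.

Let $\mu$ be a finitely supported probability measure on $[0,\infty)$, and draw $\theta_1,\dots,\theta_\ell$ independently from $\mu$. We write
$$
\rho_\mu=\mathbb E\,\Gamma(\theta)\Gamma(\theta)^*,\qquad t_j(\mu)=\int e^{-x^2}x^j\,d\mu(x).
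$$

The component of $\rho_\mu$ that maps $(\mathbb C^\ell)^{\otimes N'}$ to $(\mathbb C^\ell)^{\otimes N}$ commutes with permutations of the $\ell$ symbols. Such maps have the following **orbit basis**; see Benkart and Halverson [7] and, for two different tensor powers, Pearce-Crump [21]. There is one matrix $X_\pi$ for each set partition $\pi$ of $[N+N']$ into at most $\ell$ blocks. Its $(I,J)$-entry is $1$ if grouping the positions of the tuple $(I,J)$ by their symbols gives $\pi$, and is $0$ otherwise.

**Proposition 11.** *Write $|\pi|$ for the number of blocks of $\pi$. The above component of $\rho_\mu$ equals*
$$
\frac1{\sqrt{N!\,N'!}}\sum_{|\pi|\le\ell}\Big(t_0(\mu)^{\ell-|\pi|}\prod_{S\in\pi}t_{|S|}(\mu)\Big)X_\pi .
$$

*Proof.* Suppose that the symbol $i$ occurs $c_i$ times in $(I,J)$. By independence, the $(I,J)$-entry is $\prod_it_{c_i}(\mu)/\sqrt{N!\,N'!}$. The non-zero $c_i$ are the block sizes of the corresponding set partition. ∎

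**Example 12.** For $N=N'=1$, the diagonal entries are $t_0^{\ell-1}t_2$ and the other entries are $t_0^{\ell-2}t_1^2$. In general, a measurement in the standard basis sees only the entries with $I=J$, whose blocks all have even size. Other measurements can also see blocks of odd size.

**Proposition 13.** *Let $\mu_+$ and $\mu_-$ be supported in $[0,a]$, and write $\rho_\pm=\rho_{\mu_\pm}$.*

1. *If $\int x^jd\mu_+=\int x^jd\mu_-$ for $0\le j\le M$, then $\|\rho_+-\rho_-\|_1\le\ell\,2^{1-M}e^{12a^2}$.*
2. *If $t_j(\mu_+)=\kappa\,t_j(\mu_-)$ for $0\le j\le2r$ and some $\kappa>0$, then $\|\rho_+-\rho_-\|_1\le4\sqrt{\ell a^{2r+2}}$.*

*Proof.* Let $\omega(x)=e^{-x^2/2}(x^u/\sqrt{u!})_{u\ge0}$. The map
$$
\Gamma(\theta)\mapsto\omega(\theta_1)\otimes\dots\otimes\omega(\theta_\ell) \tag{4}
$$
extends to a linear isometry, because both families have inner products $e^{-|\theta-\theta'|^2/2}$. It sends $\rho_\pm$ to $\gamma_\pm^{\otimes\ell}$, where $\gamma_\pm$ has entries $t_{u+v}(\mu_\pm)/\sqrt{u!\,v!}$. (States of this form also arise in quantum imaging [22].)

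We bound the trace norm by the sum of the absolute values of the entries, and expand $e^{-x^2}$. This gives
$$
\|\gamma_+-\gamma_-\|_1\le\sum_{u+v+2w>M}\frac{a^{u+v+2w}}{w!\sqrt{u!\,v!}}\le2^{-M}e^{4a^2}\Big(\sum_u\frac{(2a)^u}{\sqrt{u!}}\Big)^2 .
$$
By the Cauchy–Schwarz inequality with weights $2^{-u}$, the squared sum is at most $2e^{8a^2}$. Part 1 follows by replacing one tensor factor at a time.

For part 2, let $\Pi$ project onto the span of the basis tensors in which no symbol occurs more than $r$ times. The entries of $\Pi\rho_\pm\Pi$ involve only blocks of size at most $2r$. Proposition 11 therefore gives $\Pi\rho_+\Pi=\kappa^\ell\,\Pi\rho_-\Pi$, so the two operators agree once they are normalised.

By the gentle measurement lemma [24], any state $\rho$ is within $2\sqrt{1-\operatorname{tr}\Pi\rho}$ in trace norm of $\Pi\rho\Pi/\operatorname{tr}\Pi\rho$. Given $\theta$, the symbol $i$ occurs $\mathrm{Poi}(\theta_i^2)$ times, and this exceeds $r$ with probability at most $\theta_i^{2r+2}$. Hence $1-\operatorname{tr}\Pi\rho_\pm\le\ell a^{2r+2}$, and the triangle inequality finishes the proof. ∎

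We may append one deterministic amplitude $\beta$ to $\theta$. By (4), this does not change the distance between the two averaged states.

**Proposition 14.** *Let $\mathcal P_+$ and $\mathcal P_-$ be disjoint sets of distributions, and let $n\to\infty$. Suppose that $\|\rho_+-\rho_-\|_1\le\frac12$, that $|\theta|^2\ge n$ always holds, and that $p^\theta\in\mathcal P_\pm$ with probability $1-o(1)$ under $\mu_\pm$. Then deciding between $\mathcal P_+$ and $\mathcal P_-$ has sample complexity greater than $n/2$.*

*Proof.* The state $\Gamma(\theta)$ yields at least $n/2$ examples with probability $1-o(1)$. A successful test on this many examples would accept the two averaged states with probabilities that differ by at least $\frac13-o(1)$. However, they can differ by at most $\frac14$. ∎

### 3.4 Distributions with Matching Moments

We need two measures that have many moments in common but behave differently near zero. As in [25, 26], they come from Chebyshev approximation of $1/(x+t)$. We add three atoms in order to keep their second moments small.

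**Proposition 15.** *Let $0<b\le a/2$, let $M\ge2$ be an integer, and put $\tau=M\sqrt{b/a}$. There are finitely supported probability measures $\mu_\pm$ on $\{0\}\cup[b/3,a]$ whose moments agree up to order $M$, and which satisfy*
$$
\int x^2d\mu_\pm\le Cb^2,\qquad|\mu_+\{0\}-\mu_-\{0\}|\ge ce^{-4\tau},\qquad\Big|\int x^2\log x\;d(\mu_+-\mu_-)\Big|\ge cb^2e^{-4\tau}.
$$

*Proof.* Let $T(x)=T_M\big(\frac{a+b-2x}{a-b}\big)$, and let $b=x_0<\dots<x_M=a$ be the points with $T(x_j)=(-1)^j$. For $\kappa>0$, write
$$
R(t)=\frac\kappa{\prod_j(x_j+t)}=\sum_j\frac{c_j}{x_j+t}.
$$
The sign of $c_j$ is $(-1)^j$. We choose $\kappa$ so that $\sum_j|c_j|\,b/x_j=1$.

The rational function $T(-t)R(t)$ vanishes at infinity. Comparing residues gives
$$
T(-t)R(t)=\sum_j\frac{|c_j|}{x_j+t}.
$$
For $0\le t\le b$, the right-hand side is at least $1/(2b)$, while $1\le T(-t)\le T_M(1+8b/a)\le e^{4\tau}$. Hence
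$$
R(t)\ge\frac{e^{-4\tau}}{2b}\qquad\text{for }0\le t\le b. \tag{5}
$$

Define a signed measure $\sigma$ on $\{0,b/3,2b/3,x_0,\dots,x_M\}$ by the partial fraction expansion
$$
\frac{b^3R(t)}{t(t+b/3)(t+2b/3)}=\int\frac{d\sigma(x)}{x+t}. \tag{6}
$$
The left-hand side is $O(t^{-M-4})$ as $t\to\infty$. Expanding in powers of $1/t$ shows that $\sigma$ annihilates all polynomials of degree at most $M+2$.

Taking residues in (6), we get $|\sigma\{x_j\}|\le\frac92|c_j|(b/x_j)^3$, and so $\sum_j|\sigma\{x_j\}|(x_j/b)^2\le\frac92$. The three quadratic Lagrange polynomials for the nodes $0,b/3,2b/3$ are bounded by $C(x/b)^2$ on $[b,a]$. Since $\sigma$ annihilates them, its three remaining atoms are bounded by $C$. Therefore
$$
\int(1+x^2/b^2)\,d|\sigma|\le C_0
$$
for an absolute constant $C_0$.

By (5), we have $\sigma\{0\}=\frac92bR(0)\ge2e^{-4\tau}$. Moreover, for $x\ge0$,
$$
x^2\log x=\int_0^\infty\Big(\frac{x^2}{1+t}-x+t-\frac{t^2}{x+t}\Big)dt .
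$$
For each $t$, the measure $\sigma$ annihilates the first three terms of the integrand. As $R$ is positive on $[0,\infty)$, (5) and (6) give
$$
-\int x^2\log x\,d\sigma=\int_0^\infty\frac{t\,b^3R(t)}{(t+b/3)(t+2b/3)}\,dt\ge\frac{b^2e^{-4\tau}}{16}.
$$
Finally, the positive and negative parts of $\sigma/C_0$ have the same mass, which is at most $1$. We obtain $\mu_+$ and $\mu_-$ by adding the missing mass to each of them at zero. ∎

For the rest of this subsection, we fix
$$
a=\sqrt{\log k},\qquad M=\lceil20\log k\rceil,\qquad b=a\tau^2/M^2,
$$
where $\tau\ge1$ is still to be chosen. Thus $b^2=\Theta(\tau^4/\log^3k)$. We draw $\ell<k$ amplitudes from the measures of Proposition 15, and append $\beta=\sqrt n$. By part 1 of Proposition 13, $\|\rho_+-\rho_-\|_1\le2k^{13-20\log2}=o(1)$.

Put
$$
U=\sum_{i\le\ell}\theta_i^2,\qquad V=\sum_{i\le\ell}\theta_i^2\log\theta_i^2 .
$$
We call $\theta$ **typical** for $\mu_\pm$ if $U$, $V$ and the number of non-zero amplitudes are all within $k^{2/3}$ of their means. By Chebyshev's inequality, this holds with probability $1-o(1)$. The mean of $U$ is the same under both measures. As $k^{2/3}=o(kb^2)$, this mean and all typical values of $U$ are at most $Ckb^2$. We let $\mathcal P_\pm$ consist of the distributions $p^\theta$ with $\theta$ typical for $\mu_\pm$.

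**Proposition 16.** *Entropy estimation has sample complexity $\Omega\big(k/(\varepsilon\log^3k)+\log^2k/\varepsilon^2\big)$.*

*Proof.* For the second term, spread mass $s$ evenly over $k-1$ symbols, and put mass $1-s$ on another symbol. The choices $s=\frac12$ and $s=\frac12+4\varepsilon/\log k$ have entropies that differ by more than $2\varepsilon$. Their quantum examples have inner product at least $1-C\varepsilon^2/\log^2k$. Hence $N$ copies of the two states are within $C\sqrt N\varepsilon/\log k$ in trace norm, which forces $N\ge c\log^2k/\varepsilon^2$.

For the first term, we may assume that $\varepsilon\ge1/k$, since otherwise the second term is larger. Take $\tau=1$, $\ell=k-1$ and $n=c_1kb^2/\varepsilon$, where $c_1$ is a small absolute constant. Then $n\le k^2$. If $\varepsilon_0$ is small enough in terms of $c_1$, the mean and all typical values of $U$ are at most $n/2$. The entropy of $p^\theta$ is
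$$
\log(\beta^2+U)-\frac{\beta^2\log\beta^2+V}{\beta^2+U}. \tag{7}
$$
Evaluate (7) at the means of $U$ and $V$ under each of the two measures. By Proposition 15, the two values differ by at least $ckb^2/n$. We choose $c_1$ so that this is at least $3\varepsilon$.

The means and the typical values of $(U,V)$ lie in the convex region where $0\le U\le n/2$ and $|V|\le U\log k$. In this region, both partial derivatives of (7) are $O(\log k/n)$. Hence the entropy of a typical $p^\theta$ is within $O(k^{2/3}\log k/n)=o(\varepsilon)$ of the corresponding value at the means.

Consequently, an estimate of the entropy to within $\varepsilon$ decides between $\mathcal P_+$ and $\mathcal P_-$. Proposition 14 gives the lower bound $n/2$. ∎

**Proposition 17.** *If $\varepsilon\ge k^{-1/50}$, then both support size estimation and learning the sorted distribution have sample complexity $\Omega\big(k\log^4(1/\varepsilon)/\log^3k\big)$.*

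*Proof.* Take $\tau=\frac18\log(1/\varepsilon)$, so that $\tau\ge1$ and $b\le a/2$. Put $n=kb^2/18$ and $\ell=\lfloor c_2k\rfloor$. The mean of $U$ is at most $C\ell b^2$. Hence, if the absolute constant $c_2$ is small enough, every typical $\theta$ has $U\le n$, and so $|\theta|^2\le kb^2/9$. Each non-zero amplitude is at least $b/3$, so each non-zero entry of $p^\theta$ is at least $1/k$.

By Proposition 15, the support sizes of any $p\in\mathcal P_+$ and $p'\in\mathcal P_-$ differ by at least $c\ell\sqrt\varepsilon-2k^{2/3}>2\varepsilon k$. It follows that their sorted $\ell_1$ distance is greater than $2\varepsilon$. A solution to either task therefore decides between $\mathcal P_+$ and $\mathcal P_-$, and Proposition 14 applies. ∎

Propositions 8, 9, 10, 16 and 17 together give our main result.

**Theorem 18 (Sample Complexity with Quantum Examples).** *There are absolute constants $k_0$ and $\varepsilon_0>0$ such that the following hold for all $d\ge k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$.*

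1. *Entropy estimation has sample complexity*
$$
\Theta\left(\frac k{\varepsilon\log^3k}+\frac{\log^2k}{\varepsilon^2}\right).
$$
2. *If $\varepsilon\ge k^{-1/50}$, then support size estimation has sample complexity*
$$
\Theta\left(\frac{k\log^4(1/\varepsilon)}{\log^3k}\right).
$$
3. *For fixed $\varepsilon$ and $k\to\infty$, learning the sorted distribution has sample complexity $\Theta(k/\log^3k)$.*

By part 3, a single set of $O(k/\log^3k)$ quantum examples is enough to estimate, to any fixed accuracy, every symmetric property that is $1$-Lipschitz in $\ell_1$.

### 3.5 A Note on the Power of the Logarithm

The exponent $3$ has a simple explanation. In both the classical and the quantum problem, we can use polynomials of degree $D\asymp\log k$ on the range where $\lambda$ is $O(\log k)$. Near an endpoint of an interval, such polynomials resolve a fraction $D^{-2}$ of its length. Polynomials in $\lambda$ therefore resolve $\lambda\asymp1/\log k$. Polynomials in $\theta=\sqrt\lambda$ resolve $\theta\asymp\sqrt{\log k}/D^2$, that is, $\lambda\asymp1/\log^3k$.

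The saving depends on the accuracy. For entropy, it is a factor of order $\log^2k$ when $\varepsilon\ge\log^5k/k$, and only a constant factor when $\varepsilon\le\log^3k/k$. For support size, it is a factor of order $\log^2k/\log^2(1/\varepsilon)$.

### 3.6 Rényi Entropies of Half-Integer Order

The Rényi entropy of order $\alpha$ is $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$. If $2\alpha$ is an odd integer, then $p_i^\alpha$ is a monomial in the amplitude but not in the probability. This leads to a polynomial saving over the classical bound of [2].

**Theorem 19.** *Let $\alpha=r+\frac12$, where $r$ is a fixed positive integer. For every sufficiently small fixed $\varepsilon>0$, estimating $H_\alpha$ on $\Delta_k$ to within $\varepsilon$ has sample complexity $\Theta(k^{r/(r+1)})$.*

*Proof.* In this proof, constants may depend on $r$.

For the upper bound, it is enough to estimate $W=\sum_i\theta_i^{2r+1}=n^\alpha\sum_ip_i^\alpha$ with a small relative error. We run the first two steps of Procedure 1 and return $\big|\sum_i(N_i)_r\,z_i\big|$, where $(N)_r=N(N-1)\cdots(N-r+1)$. Given $\varphi$, the sum has mean $e^{\mathrm i\varphi}W$. Since $\mathbb E(N_i)_r^2=\sum_{l=0}^r\binom rl^2l!\,\lambda_i^{2r-l}$, its variance is
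$$
\sum_i\big(\mathbb E(N_i)_r^2+\lambda_i\operatorname{Var}(N_i)_r\big)\le C\sum_i(\lambda_i^r+\lambda_i^{2r})\le C\Big(k^{\frac1{2r+1}}W^{\frac{2r}{2r+1}}+W^{\frac{4r}{2r+1}}\Big).
$$
The last step uses Hölder's inequality and the fact that $4r\ge2r+1$.

Take $n=Kk^{r/(r+1)}$. By convexity, $W\ge n^\alpha k^{1-\alpha}=K^\alpha k^{1/(2r+2)}$. Hence the variance is at most $C(K^{-r-1}+K^{-1})W^2$. Chebyshev's inequality gives the upper bound when $K$ is large in terms of $\varepsilon$.

For the lower bound, let $\nu_+$ and $\nu_-$ be the laws of $1+\mathrm{Bin}(2r+1,\frac12)$ conditioned on being even and odd, respectively. Their difference is a multiple of the finite difference operator of order $2r+1$. Hence their moments agree up to order $2r$ and differ at order $2r+1$.

Choose $s>0$ so that $a=(2r+2)s$ satisfies $ka^{2r+2}=1/64$. Let $\mu_\pm$ be the law of $sx$, where $x$ is drawn with probability proportional to $e^{s^2x^2}\nu_\pm\{x\}$. Then $t_j(\mu_\pm)$ equals $s^j\int x^jd\nu_\pm$ times a constant that does not depend on $j$. We take $\ell=k$ and append no further amplitude. Part 2 of Proposition 13 gives $\|\rho_+-\rho_-\|_1\le\frac12$.

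Since $s\to0$, Chebyshev's inequality shows that, in probability,
$$
k^{\alpha-1}\sum_i(p_i^\theta)^\alpha\ \longrightarrow\ \frac{\int x^{2r+1}d\nu_\pm}{\big(\int x^2d\nu_\pm\big)^\alpha}.
$$
The two limits are different, so the Rényi entropies under the two measures are separated by a constant with probability $1-o(1)$. Finally, $|\theta|^2\ge ks^2\ge ck^{r/(r+1)}$, and Proposition 14 applies. ∎

**Example 20.** The Rényi entropy of order $3/2$ needs almost linearly many classical samples. The statistic $|\sum_iN_iz_i|$ gives an estimate of it from $O(\sqrt k)$ quantum examples, and this is optimal.

### 3.7 Adding a State Preparation Oracle

Suppose now that the learner may query a unitary that maps a fixed basis vector to $\psi_p$, together with its inverse and their controlled versions. The learner must succeed for every such unitary. This is the pure-state preparation access of Gilyén and Li [13].

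At constant accuracy, $\tilde O(\sqrt k)$ queries are enough to estimate entropy [13, 19]. The matching lower bounds of Bun et al. [9] and Chen et al. [10] concern oracles that entangle the symbol with a second register. Belovs [6] showed that pure-state preparation is strictly more powerful than these oracles. Nevertheless, it does not improve the exponent for entropy.

**Theorem 21.** *For $1/k\le\varepsilon\le\varepsilon_0$, estimating entropy to within $\varepsilon$ with pure-state preparation access takes $\Omega\big(\sqrt{k/(\varepsilon\log^3k)}\big)$ queries.*

*Proof.* We use the following result of Chen et al. [10, Corollary 1.3]. If $q$ queries to the controlled reflection about $\psi$ decide which of two sets of pure states contains $\psi$, then so do $O(q^2)$ copies of $\psi$.

Take $n$ and $\mathcal P_\pm$ from the proof of Proposition 16. Let $\psi=\theta/|\theta|$ for a typical $\theta=(\theta_1,\dots,\theta_{k-1},\sqrt n)$. The reflection $2\psi\psi^*-I$ maps $e_k$ to a positive multiple of
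$$
\theta'=\Big(\theta_1,\dots,\theta_{k-1},\frac{n-U}{2\sqrt n}\Big).
$$
Since $U\le n/2$, this vector is non-negative. Hence the reflection is a preparation oracle for $p^{\theta'}$.

The entropy of $p^{\theta'}$ is given by (7) with $\beta^2=(n-U)^2/(4n)$. This value lies in $[n/16,n/4]$, and its derivative with respect to $U$ is bounded. The estimates that follow (7) therefore still hold, so an estimate of this entropy to within $\varepsilon$ decides between $\mathcal P_+$ and $\mathcal P_-$. That decision needs more than $n/2$ copies of $\psi$, and hence $\Omega(\sqrt n)$ queries. ∎

### 3.8 Limitations and Discussion

Our upper bounds rely on the amplitudes being non-negative, as they are in the standard definition of a quantum example. If each amplitude may carry an unknown phase, then there is no saving. Indeed, averaging the copies over independent uniform phases gives a state that can be prepared from classical counts.

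The measurement in Proposition 4 acts jointly on the examples. We have not studied its gate complexity, or whether measurements on single examples attain the same rates. We have not optimised the constants, so our results should be read as asymptotic. We have also not determined the dependence on $\varepsilon$ for the sorted distribution, the rate for support size when $\varepsilon<k^{-1/50}$, or the rates for Rényi entropies of other orders.

## 4 Conclusion

We have determined how many quantum examples are needed to estimate the entropy, the support size and the sorted probabilities of a distribution. At constant accuracy, the classical rate $k/\log k$ becomes $k/\log^3k$. We attained this rate by measuring the amplitudes of the symbols that are seen exactly once. We proved it optimal by showing that, once the amplitudes are drawn at random, the state of the examples is governed by their low-order moments. The same two arguments gave the optimal rates for Rényi entropies of half-integer order, and the lower bound extended to learners that can prepare the examples themselves.

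## References

[1] S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC*, 2020.

[2] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.

[3] D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation. *SIAM J. Comput.*, 2007.

[4] S. Arunachalam, A. Belovs, A. M. Childs, R. Kothari, A. Rosmanis and R. de Wolf. Quantum coupon collector. *TQC*, 2020.

[5] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.

[6] A. Belovs. Quantum algorithms for classical probability distributions. arXiv:1904.02192, 2019.

[7] G. Benkart and T. Halverson. Partition algebras $P_k(n)$ with $2k>n$ and the fundamental theorems of invariant theory for the symmetric group $S_n$. *J. London Math. Soc.*, 2019.

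[8] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.*, 1998.

[9] M. Bun, R. Kothari and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

[10] K. Chen, Q. Wang and Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971, 2025.

[11] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[12] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[13] A. Gilyén and T. Li. Distributional property testing in a quantum world. *ITCS*, 2020.

[14] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

[15] P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

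[16] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[17] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.

[18] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[19] T. Li and X. Wu. Quantum query complexity of entropy estimation. arXiv:1710.06025, 2017.

[20] L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 2003.

[21] E. Pearce-Crump. Connecting permutation equivariant neural networks and partition diagrams. *ECAI*, 2024.

[22] M. Tsang. Quantum limit to subdiffraction incoherent optical imaging. *Phys. Rev. A*, 2019.

[23] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

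[24] M. M. Wilde. *Quantum Information Theory*, 2nd edition. Cambridge University Press, 2017.

[25] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[26] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
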